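# The high temperature mapping from Ising spin glasses to Ising models: a counterexample, and a short proof for locally tree-like graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostilli has argued that, on any graph infinite dimensional in a broad sense, the upper critical surface of an Ising spin glass follows from that of a non random Ising model on replacing $\tanh\beta J$ by its first or its second moment. We show by an explicit example that this is false in that generality. We then give a short proof of the mapping, without the replica trick, for sparse locally tree-like graphs at zero field. The couplings are independent, with bounded first absolute moments, and may be asymmetric and bond dependent. The paramagnetic phase is defined by a vanishing order parameter and finite susceptibilities. On the spin glass branch we also give conditions under which the free energy is singular. We prove no such singularity on the ferro/antiferromagnetic branch.

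## 1. Introduction

In Refs. [1, 2] Ostilli proposed a rule for locating the boundary of the paramagnetic (P) phase of an Ising spin glass. One takes the non random Ising model on the same graph and replaces its parameters $\tanh\beta J_b$ by $E\tanh^2\beta J_b$ or by $E\tanh\beta J_b$. The first choice should give the spin glass (SG) transition and the second the ferro/antiferromagnetic (F/AF) one, so that
$$\beta_c=\min\{\beta_c^{\rm(SG)},\beta_c^{\rm(F/AF)}\}.\tag{1}$$
The main theorem of [1], derived with the replica trick, asserts (1) whenever the overlap of two random paths has an exponential tail and the Ising free energy density exists.

**This theorem cannot be proved at full strength, because it is false** (Theorem 1). We prove (1) instead for locally tree-like graphs, with the P phase defined through correlations (Theorem 2). Among graphs of bounded degree, these are exactly the ones on which the non trivial part of the Ising free energy vanishes at high temperature, the property that [1] regards as characteristic of its class. The proof consists of two estimates on trees, a covariance bound and an entropy inequality.

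Special cases are known. The thresholds for random graphs go back to Viana and Bray [3]. The $\pm J$ model on a tree with fixed boundary conditions was treated rigorously in [4]. Guerra and Toninelli [5] found the annealed region for symmetric couplings on Erdős–Rényi graphs; see also [6]. Dembo and Montanari [7] solved the ferromagnet on graphs converging locally to Galton–Watson trees. Montanari and Ren [8] obtained the free energy of the symmetric $\pm1$ model on $k$-regular graphs of sufficiently large girth for $\beta<1/(4\sqrt{k-1})$, by a method that also allows external fields. We know of no earlier proof of (1) for general locally tree-like graphs and general measures.

Several ideas below are borrowed. Working in the annealed, or planted, law and using non-reconstruction on trees is an established method on random graphs [6, 9, 10]. Lemma 2 is a form of the tree bounds of [11, 12, 13]. Section 9 uses the device of revealing a few spins [14] and the Kesten–Stigum linear estimator, as in [11, 15]. The counterexample uses the decoration transformation [16].

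The models are introduced in Sec. 2 and the two hypotheses on the graph in Sec. 3. Section 4 contains the examples and the counterexample. The mapping is stated in Sec. 5 and proved in Secs. 6–8. Section 9 treats the free energy on the SG branch, Sec. 10 the Nishimori law, and Sec. 11 concludes.

## 2. Models

Consider a sequence of graphs with $N\to\infty$ vertices and bond sets $\Gamma$. For $b=(i,j)$ put $\sigma_b=\sigma_i\sigma_j$. The Hamiltonian is $-\sum_bJ_b\sigma_b$, and $\langle\cdot\rangle$ is the Gibbs average at inverse temperature $\beta$. Throughout, the $J_b$ are independent and $\sup_{N,b}E|J_b|<\infty$. We set
$$K_b=\beta J_b,\quad t_b=\tanh K_b,\quad a_b=Et_b,\quad q_b=Et_b^2,\quad \kappa=\sup_{N,b}E|K_b|,$$
and call $\mu_b$ the law of $t_b$. By concavity, $|a_b|,q_b\le\tanh\kappa<1$.

For $z=(z_b)$ with $\sup|z_b|<1$, the *related Ising model* $I(z)$ is the special case $t_b\equiv z_b$. Its Gibbs average is $\langle\cdot\rangle_z$.

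The partition function equals $2^NP(t)\prod_b\cosh K_b$, where
$$P(z)=2^{-N}\sum_\sigma\prod_b(1+z_b\sigma_b)=\sum_\gamma\prod_{b\in\gamma}z_b\tag{2}$$
and $\gamma$ runs over the sets of bonds with all degrees even. The non trivial parts of the free energy densities are
$$\varphi=\lim_N N^{-1}E\log P(t),\qquad \varphi_I(z)=\lim_N N^{-1}\log P(z).$$

Write $\mathrm{Av}_i\,x_i=\limsup_NN^{-1}\sum_ix_i$. Let $B_R(i)$ be the subgraph induced by the vertices within distance $R$ of $i$, and let
$$M_R(i)=\langle\sigma_i\mid\sigma_j:\ d(i,j)\ge R\rangle .$$
This is a function of the couplings and spins of $B_R(i)$. The Edwards–Anderson order parameter and the two susceptibilities, with $N\to\infty$ taken first, are
$$\Omega=\lim_{R\to\infty}\mathrm{Av}_i\,E\langle M_R(i)^2\rangle,\qquad \chi_k=\lim_{r\to\infty}\mathrm{Av}_i\sum_{j\in B_r(i)}\big|E[\langle\sigma_i\sigma_j\rangle^k]\big|\quad(k=1,2).$$
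Both limits are monotone.

A model is *paramagnetic* if $\Omega=0$ and $\chi_1,\chi_2<\infty$. We let $\beta_c$, $\beta_c^{\rm(F/AF)}$ and $\beta_c^{\rm(SG)}$ be the infimum of the $\beta$ at which, respectively, the spin glass, $I(a)$ and $I(q)$ fail to be paramagnetic.

If the graph is random, $E$ is taken at fixed graph, and the mean over graphs is inserted before each limit in $N$. The proofs are unchanged.

## 3. Infinite dimensionality

Let $p(l_1,l_2;l)$ be the limit, as $N\to\infty$, of the probability that two independent uniform self-avoiding paths of lengths $l_1,l_2$ share $l$ bonds. A graph is *infinite dimensional in the broad sense* [1] if, for some $\alpha>0$ and all $l$ beyond a bounded threshold,
$$p(l_1,l_2;l)\le C_{l_1,l_2}\,e^{-\alpha l},\qquad C_{l_1,l_2}^{-1}=\sum_{l'=0}^{\min\{l_1,l_2\}}e^{-\alpha l'}.\tag{3}$$
In the definition given in [1] the two paths start anywhere, while in its examples they start from a common root. Our counterexample satisfies both readings.

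We call the sequence *locally tree-like* if, for every $R$,
$$\epsilon_R(D):=\mathrm{Av}_i\,|B_R(i)|\,\mathbf 1\{B_R(i)\text{ is not a tree with at most }D\text{ vertices}\}\ \xrightarrow[D\to\infty]{}\ 0.\tag{T}$$
For bounded degrees this says only that all but $o(N)$ of the balls are trees. In general (T) implies $|\Gamma|=O(N)$. It also implies, for $0\le x_k\le1$,
$$\mathrm{Av}_i\sum_{k\in B_r(i)}x_k=\mathrm{Av}_k\,|B_r(k)|\,x_k\le D\,\mathrm{Av}_k\,x_k+\epsilon_r(D).\tag{4}$$
Thus a quantity that is small on average remains so when summed over balls of fixed radius.

## 4. Examples and a counterexample

### 4.1. Bethe lattices and random graphs

Condition (T) holds for $k$-regular graphs of diverging girth, $k\ge3$, which exist by [17]. It also holds for Erdős–Rényi graphs of fixed mean degree $c>1$, where the ball sizes have bounded second moment. In the regular case put $c=k-1$.

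We use the following known fact about these two families ([7, Theorem 2.4], see also [10, 18]). For constant $z\in[0,1)$ the limit $\varphi_I(z)$ exists and is given by the Bethe formula. It vanishes for $cz\le1$ and is positive for $cz>1$.

### 4.2. A graph on which the mapping fails

Let $g_0$ be a 3-regular graph with $n$ vertices, called hubs, and girth tending to infinity. Replace each bond by a *square*, that is, by two paths of length two between its ends. The resulting graph $g$ has $N=4n$ vertices.

**Theorem 1.** *The graph $g$ satisfies (3) in both readings. For constant $z$ the limit $\varphi_I(z)$ exists, and its first singularity is at $z^2=2-\sqrt3$. For $J_b=\pm1$ with equal probabilities, (1) therefore predicts a transition at $\tanh^4\beta=2-\sqrt3$. However,*
$$\varphi=\tfrac3{16}\log(1-\tanh^8\beta)\quad\text{for all }\beta,$$
*and this function is analytic.*

*Proof.* If the starting points are free, a given path meets $O(1)$ of the order $N$ paths of length $l_2$. Hence $p(l_1,l_2;l)=0$ for $l\ge1$.

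Suppose the paths have a common root and the girth is large. The squares visited by each path form a non-backtracking sequence of bonds in a 3-regular tree. If the paths share $k$ squares, they share their first $k$ squares. By symmetry, the first $k$ squares of a path that visits at least $k$ are uniform among at least $2^{k-1}$ possibilities. A path uses at most three bonds of any square, so $p(l_1,l_2;l)\le2^{1-l/3}$. Since $C_{l_1,l_2}\ge1-e^{-\alpha}$, condition (3) holds with $\alpha=1/5$.

For a square $e$, let $w_e,w'_e$ be the products of $t_b$ along its two paths. Summing over the two middle spins gives
$$P_g(t)=P_{g_0}(\tau)\prod_e(1+w_ew_e'),\qquad \tau_e=\frac{w_e+w'_e}{1+w_ew'_e}.\tag{5}$$
In the Ising model $\tau_e=2z^2/(1+z^4)$. By Sec. 4.1, $\varphi_I$ exists and is first singular at $\tau_e=1/2$, that is, at $z^2=2-\sqrt3$. The prediction follows, because the spin glass has $a=0$ and $q=\tanh^2\beta$.

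In the spin glass, $w_e$ and $w_e'$ are independent and uniform on $\{\pm\tanh^2\beta\}$. Each of the $3n/2$ squares therefore has $E\log(1+w_ew'_e)=\frac12\log(1-\tanh^8\beta)$. It remains to show that $E\log P_{g_0}(\tau)=o(n)$.

Call $e$ open if $\tau_e\ne0$. The bonds are open independently with probability $1/2$. A branching process with offspring law $\mathrm{Bin}(2,1/2)$ dies out, so the expected number of bonds lying on open cycles is $o(n)$. By (2), all the other bonds can be deleted without changing $P_{g_0}$. Deleting one of the remaining bonds changes $\log P_{g_0}$ by at most a constant depending on $\beta$, and the empty graph has $P=1$. ∎

Section 9 of [1] regards the $\pm J$ measure as exceptional, but the failure does not depend on it. Take any bounded symmetric measure without an atom at $0$. Then $E\tau=0$, and averaging over the signs gives
$$1-E\tau^2=E\,\frac{(1-w^2)(1-w'^2)}{(1+ww')^2}\ge(1-q^2)^2 .$$
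So $2E\tau^2<1$ as long as $q^2<1-1/\sqrt2\approx0.293$. In this range, Theorem 2 below shows that the hub spins are paramagnetic and that $\varphi=\frac38E\log(1+ww')$, which is analytic in $\beta$. The predicted transition, at $q^2=2-\sqrt3\approx0.268$, lies inside the range.

## 5. The mapping

For $z\ge0$, let $m_R(i;z)$ be the value of $M_R(i)$ in $I(z)$ when all the conditioning spins are $+1$. Let $m(z)=\lim_R\mathrm{Av}_i\,m_R(i;z)$ be the spontaneous magnetization.

**Theorem 2.** *Consider the spin glass of Sec. 2 on graphs satisfying* (T).

*(i) At each $\beta$, the spin glass is paramagnetic if and only if both $I(a)$ and $I(q)$ are. In particular (1) holds.*

*(ii) Suppose $m(|a|)=m(q)=0$, as is the case throughout the P phase. Then $\Omega=0$, $\varphi=0$, and for every $r$*
$$\mathrm{Av}_i\sum_{j\in B_r(i)}\Big(\big|E\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\sigma_j\rangle_a\big|+\big|E[\langle\sigma_i\sigma_j\rangle^2]-\langle\sigma_i\sigma_j\rangle_q\big|\Big)=0.\tag{6}$$

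By (6), in the P phase $\chi_1$ and $\chi_2$ equal the susceptibility $\chi_1$ of $I(a)$ and of $I(q)$, respectively. Their critical behavior is therefore mapped as well. For the graphs of Sec. 4.1 with the same measure on all bonds, the proof shows that the P phase is
$$c\,|E\tanh\beta J|<1\quad\text{and}\quad c\,E\tanh^2\beta J<1.\tag{7}$$

We assume (T) in Secs. 6–9.

## 6. Two estimates on trees

Fix a shortest path $[i,j]$ between any two connected vertices, and write $z_{[i,j]}=\prod_{b\in[i,j]}z_b$. The first lemma says that, in the absence of order, only this path contributes to the correlation.

**Lemma 1.** *Let $E'$ be the expectation for any joint law of the couplings such that $\lim_R\mathrm{Av}_i\,E'\langle M_R(i)^2\rangle=0$. Then for every $r$*
$$\mathrm{Av}_i\sum_{j\in B_r(i)}E'\big|\langle\sigma_i\sigma_j\rangle-t_{[i,j]}\big|=0 .$$

*Proof.* Let $B_{R+r}(i)$ be a tree, with $R\ge1$, and let $j\in B_r(i)$. Denote by $\langle\cdot\rangle'$ the average conditional on the spins at distance at least $R+r$ from $i$. Under it, the spins along $[i,j]$ form a Markov chain. For a step $b=(k,l)$ of the path,
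$$\langle\sigma_l\mid\sigma_i,\dots,\sigma_k\rangle'=\frac{t_b\sigma_k+u}{1+t_b\sigma_ku}=t_b\sigma_k+\zeta,\qquad\zeta=\frac{(1-t_b^2)\,u}{1+t_b\sigma_ku},$$
where $u$ is the conditional magnetization of $l$ with $b$ removed. The sign of $\zeta$ does not depend on $\sigma_k$. Hence
$$|\langle\sigma_i\sigma_l\rangle'-t_b\langle\sigma_i\sigma_k\rangle'|\le\langle|\zeta|\rangle'=|\langle\zeta\rangle'|\le|\langle\sigma_k\rangle'|+|\langle\sigma_l\rangle'| .$$

Telescope along the path and average over the conditioning spins. These are at distance at least $R$ from each vertex of the path, so Jensen's inequality gives
$$|\langle\sigma_i\sigma_j\rangle-t_{[i,j]}|\le2\sum_{k\in B_r(i)}\langle|M_R(k)|\rangle .$$
By (T), the $i$ for which $B_{R+r}(i)$ is not a tree contribute nothing to the average in the statement. That average is therefore at most
$$2\epsilon_r(D)+2D\,\mathrm{Av}_i\sum_{k\in B_r(i)}E'\langle|M_R(k)|\rangle .$$
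Let $R\to\infty$, using (4), and then $D\to\infty$. ∎

If $B_R(i)$ is a tree, $M_R(i)$ is the value at the root $i$ of the recursion
$$u_v=\bigoplus_{w\text{ child of }v}t_{vw}u_w,\qquad x\oplus y=\frac{x+y}{1+xy},\tag{8}$$
with $u_v=\sigma_v$ at depth $R$ and empty sums equal to $0$. The operation $\oplus$ is odd and increasing, and $x\oplus y\le x+y$ for $x,y\ge0$. So, on tree balls, $m_R(i;z)$ increases with $z$, decreases with $R$, and satisfies
$$|M_R(i)|\le m_R(i;|t|),\qquad m_R(i;z)\le\sum_{j:\,d(i,j)=R}z_{[i,j]}.\tag{9}$$

On a finite tree $T$ one has $P\equiv1$. The joint law of couplings and spins is then the *tree law*
$$\mathbb T(dt,\sigma)=2^{-|T|}\prod_b(1+t_b\sigma_b)\,\mu_b(dt_b).$$
Its marginal on a subtree is the tree law of that subtree. We write $\mathbb T_i$ for the tree law of $B_R(i)$, and use the same symbol for a law and its expectation. The next lemma shows why the second moment enters the mapping.

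**Lemma 2.** *If $B_R(i)$ is a tree, then $\mathbb T_i[M_R(i)^2]\le m_R(i;q)$.*

*Proof.* Build the tree from its leaves, by adding a bond above a root or by gluing two trees at their roots. At each stage let $u$ be the root value in (8), let $x=\mathbb T[u^2]$, and let $m$ be the root value for couplings $q$ and $+$ boundary spins. We show by induction that $x\le m$.

For a single vertex, $x=m\in\{0,1\}$. Adding a bond $b$ multiplies both by $q_b$.

When two trees are glued, their couplings and boundary spins have joint density $1+u_1u_2$ with respect to the product of the separate laws. Under that product, $u_1$ and $u_2$ are independent and symmetric. Therefore
$$1-x=(\mathbb T\otimes\mathbb T)\left[\frac{(1-u_1^2)(1-u_2^2)}{1+u_1u_2}\right]\ge(1-x_1)(1-x_2),$$
because the mean of $1/(1+y)$ and $1/(1-y)$ is at least $1$. On the other hand,
$$1-m=\frac{(1-m_1)(1-m_2)}{1+m_1m_2}\le(1-m_1)(1-m_2).$$
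So $x_1\le m_1$ and $x_2\le m_2$ imply $x\le m$. ∎

## 7. Averaging over the disorder

Since $P$ is affine in each variable, $EP(t)=P(a)$. Define the *quenched* and the *annealed* joint laws of couplings and spins by
$$\mathbb P=\frac{2^{-N}}{P(t)}\prod_b(1+t_b\sigma_b)\,\mu_b(dt_b),\qquad \mathbb Q=\frac{2^{-N}}{P(a)}\prod_b(1+t_b\sigma_b)\,\mu_b(dt_b).$$
Under both, the spins given $t$ follow the Gibbs measure. Their relative entropy is
$$\Delta:=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\log P(a)-E\log P(t)\ge0 .$$

**Lemma 3.** *On any finite graph,*
$$\Delta\le\frac{8\kappa}{1-\tanh\kappa}\sum_b\mathbb Q\big|\langle\sigma_b\rangle-t_b\big| .$$

*Proof.* Convexity of $x\log x$ gives $P(a)\Delta\le\mathrm{Cov}(P,\log P)$. With $\partial_b=\partial/\partial t_b$ we have
$$\frac{\partial\log P}{\partial K_b}=(1-t_b^2)\frac{\partial_bP}{P}=\langle\sigma_b\rangle-t_b.\tag{10}$$

Reveal the couplings one at a time, and let $X_b$ and $Y_b$ be the martingale increments of $P$ and $\log P$. Then $X_b=(t_b-a_b)E[\partial_bP\mid t_{b'},\,b'<b]$. Since (10) is at most $2$ in modulus, $|Y_b|\le2(|K_b|+\kappa)$. Hence
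$$\mathrm{Cov}(P,\log P)=\sum_bE[X_bY_b]\le8\kappa\sum_bE|\partial_bP| .$$
Finally, $\partial_bP$ does not depend on $t_b$, so (10) gives $(1-q_b)E|\partial_bP|=P(a)\,\mathbb Q|\langle\sigma_b\rangle-t_b|$. ∎

For a joint law $\mathbb P'$, let $\mathbb P'_i$ be its marginal on the couplings and spins of $B_R(i)$. Let $\|\mathbb P'_i-\mathbb T_i\|$ be the total variation distance, set equal to $1$ if the ball is not a tree.

**Lemma 4.** *If $m(|a|)=0$ and $\mathrm{KL}(\mathbb P'\|\mathbb Q)=o(N)$, then $\mathrm{Av}_i\|\mathbb P'_i-\mathbb T_i\|=0$ for every $R$.*

*Proof.* Under $\mathbb Q$ the spins follow $I(a)$. Given the spins, the couplings are independent, with laws $\mu_b(dt_b)(1+t_b\sigma_b)/(1+a_b\sigma_b)$. The same description holds for $\mathbb T_i$ on the isolated ball.

Fix $\eta>0$. Call $i$ *good* if $B_{2(R+L)}(i)$ is a tree with at most $D$ vertices and
$$\prod_{v:\,d(i,v)=R}\frac{1+m_L(v;|a|)}{1-m_L(v;|a|)}\le e^\eta .$$
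By $m(|a|)=0$, (4) and (T), we can choose $L$ and then $D$ so that the other vertices have upper density at most $\eta$.

In $I(a)$, condition on the spins at distance at least $R+L$ from a good $i$. Summing over the remaining spins outside $B_R(i)$ produces a factor $\prod_{d(i,v)=R}(1+u_v\sigma_v)$, where $|u_v|\le m_L(v;|a|)$ by (8). So the conditional law of the spins of $B_R(i)$ is at most $e^\eta$ times their law under $\mathbb T_i$.

Colour the good vertices greedily with $D$ colours, so that vertices of the same colour are more than $2(R+L)$ apart. For a colour class $\mathcal C$, apply the last bound to one ball after another. The marginal of $\mathbb Q$ on the union of these balls is then at most $e^{\eta|\mathcal C|}\bigotimes_{i\in\mathcal C}\mathbb T_i$.

Relative entropy is superadditive against a product law, and it decreases on passing to marginals. Writing $\mathbb P'_{\mathcal C}$ for the marginal on the union, we obtain
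$$\sum_{i\in\mathcal C}\mathrm{KL}(\mathbb P'_i\|\mathbb T_i)\le\mathrm{KL}\Big(\mathbb P'_{\mathcal C}\,\Big\|\bigotimes_{i\in\mathcal C}\mathbb T_i\Big)\le\mathrm{KL}(\mathbb P'\|\mathbb Q)+\eta|\mathcal C| .$$
The sum over the $D$ classes is at most $\eta N+o(N)$. Pinsker's inequality gives $\mathrm{Av}_i\|\mathbb P'_i-\mathbb T_i\|\le\eta+\sqrt{\eta/2}$, and $\eta$ is arbitrary. ∎

## 8. Proof of the mapping

### 8.1. First step: absence of order

Assume $m(|a|)=m(q)=0$. For any law with $\mathrm{KL}(\mathbb P'\|\mathbb Q)=o(N)$, Lemmas 4 and 2 give
$$\mathrm{Av}_i\,\mathbb P'[M_R(i)^2]\le\mathrm{Av}_i\,m_R(i;q)\ \xrightarrow[R\to\infty]{}\ 0.\tag{11}$$
We use this twice. First take $\mathbb P'=\mathbb Q$. Lemma 1 with $r=1$ gives $\sum_b\mathbb Q|\langle\sigma_b\rangle-t_b|=o(N)$, and Lemma 3 gives $\Delta=o(N)$. We may therefore also take $\mathbb P'=\mathbb P$, and then (11) says that $\Omega=0$.

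By (9), the models $I(q)$ and $I(sa)$, $0\le s\le1$, have zero order parameter too. Apply Lemma 1 to the spin glass, to $I(a)$ and to $I(q)$. Since $Et_{[i,j]}=a_{[i,j]}$ and $Et_{[i,j]}^2=q_{[i,j]}$, we obtain (6).

Moreover, (10), Lemma 1 and dominated convergence give
$$\log P(a)=\int_0^1\sum_ba_b\,\frac{\langle\sigma_b\rangle_{sa}-sa_b}{1-s^2a_b^2}\,ds=o(N).\tag{12}$$
This uses only $m(|a|)=0$. Together with $\Delta=o(N)$, it yields $\varphi=0$.

### 8.2. Second step: the critical surface

Put
$$S(z)=\lim_r\mathrm{Av}_i\sum_{j\in B_r(i)}|z_{[i,j]}| .$$
If $\Omega=0$, Lemma 1 gives $\chi_1=S(a)$ and $\chi_2=S(q)$. So a paramagnetic model has $S(a),S(q)<\infty$.

Conversely, (9) and monotonicity in $R$ give $R\,\mathrm{Av}_i\,m_R(i;|z|)\le S(z)$. Thus $S(a),S(q)<\infty$ implies $m(|a|)=m(q)=0$, and the first step gives $\Omega=0$. We have shown that
$$\text{the model is paramagnetic}\iff S(a)<\infty\ \text{ and }\ S(q)<\infty.\tag{13}$$

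Apply (13) to $I(z)$, whose two moments are $z$ and $z^2$. Since $S(z^2)\le S(z)$, the model $I(z)$ is paramagnetic exactly when $S(z)<\infty$. Substituting this back into (13) completes the proof of Theorem 2. ∎

For the graphs of Sec. 4.1, the limiting mean number of vertices at distance $l\ge1$ is proportional to $c^l$. This gives (7).

## 9. The free energy on the spin glass branch

**Theorem 3.** *Assume* (T), *$m(|a|)=0$, and $\mathrm{Var}\,t_b\ge\delta q_b$ for a constant $\delta>0$. If $\liminf N^{-1}\log P(\lambda q)>0$ for some $\lambda\in(0,1)$, then $\limsup N^{-1}E\log P(t)<0$.*

The two conditions on the couplings are automatic for symmetric measures. For the graphs of Sec. 4.1 and any homogeneous measure with $\beta_c^{\rm(SG)}<\beta_c^{\rm(F/AF)}$, all the hypotheses hold between these two values, since there $q>1/c>|a|$. Thus the non trivial part of the free energy vanishes for $\beta<\beta_c$ and is negative just beyond, so it cannot be analytic at $\beta_c$.

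*Proof.* Suppose the conclusion fails. By (12) we may pass to a subsequence on which $\Delta=o(N)$, so that Lemma 4 applies to $\mathbb P$. We show that a few spins would then predict too many couplings.

Fix $s\in(\lambda,1)$ and $\varepsilon\in(0,1)$. Independently of everything else, *mark* each vertex with probability $\varepsilon$ and *keep* each bond with probability $s$.

Consider the bonds $b=(i,j)$, $i<j$, for which $B_{R+1}(i)$ is a tree. All but $o(N)$ bonds are of this kind, and the sums below run over them. Each end of $b$ is the root of a tree of depth $R$ pointing away from $b$. Run (8) on these two trees using only kept bonds, starting at depth $R$ from $\sigma_v$ if $v$ is marked and from $0$ otherwise. Call the results $u_b,u'_b$, and set
$$W=\sum_{b\text{ not kept}}(t_b-a_b)\,u_bu'_b .$$
Expectations below include the marking and keeping.

*Upper bound.* Fix the marked set $U$, the kept bonds and their couplings. For each of the $2^{|U|}$ possible values of the marked spins, $W$ is a sum of independent centred terms, each confined to an interval of length $2$. By Hoeffding's lemma, the expected maximum of these sums is at most $\sqrt{2|\Gamma||U|\log2}$. Hence
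$$\mathbb P[W]\le C\sqrt\varepsilon\,N,\tag{14}$$
with $C$ independent of $R$ and $\varepsilon$.

*Lower bound.* In one of the two trees, put $x_v=\mathbb T[u_v^2]$. Let $m_v$ be the value of (8) with all bonds present, couplings $\lambda q$, and $+$ spins at depth $R$. Summing over the children $w$ of $v$, set
$$V=\sum_{w:\,vw\text{ kept}}t_{vw}u_w,\qquad y=s\sum_wq_{vw}x_w .$$
Under the tree law, given $\sigma_v$, the contributions of the children to $V$ are independent. They have means $\sigma_v\,sq_{vw}x_w$ and second moments $sq_{vw}x_w$. Also, $u_v$ is the conditional mean of $\sigma_v$ given the couplings and marked boundary spins joined to $v$ from below by kept bonds, and these data determine $V$. Thus
$$\mathbb T[u_vV]=\mathbb T[\sigma_vV]=y,\qquad \mathbb T[V^2]\le y+y^2 .$$
The Cauchy–Schwarz inequality gives $x_v\ge y/(1+y)$.

On the other hand, $m_v\le\min\{1,\lambda\sum_wq_{vw}m_w\}$. Consequently
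$$x_w\ge\theta m_w\ \text{ for all children }w\quad\Longrightarrow\quad x_v\ge\frac{\theta}{\lambda/s+\theta}\,m_v .$$
At depth $R$ we can take $\theta=\varepsilon$, and the iterates of this map converge to $1-\lambda/s$. So for $R=R(\varepsilon)$ large, the values at the two ends of $b$ satisfy $x_b\ge\theta_*m_b$ and $x'_b\ge\theta_*m'_b$, where $\theta_*=(1-\lambda/s)/2$.

Under the tree law, $t_b$ and the data of the two sides have density $1+t_bu_bu'_b$ with respect to the product of their separate laws. Hence $\mathbb T[(t_b-a_b)u_bu'_b]=x_bx_b'\,\mathrm{Var}\,t_b$. Lemma 4 and (4) now give
$$\mathbb P[W]\ge(1-s)\,\delta\,\theta_*^2\sum_bq_bm_bm'_b-o(N).\tag{15}$$

*Comparison.* Build $I(\lambda q)$ by adding its bonds one at a time. Adding $b$ multiplies $P$ by $1+\lambda q_b\omega_b$, where $\omega_b$ is the current correlation between the ends of $b$. By Griffiths' inequality, ferromagnetic correlations increase when bonds are added or spins are fixed to $+$. So $\omega_b\le m_bm_b'$, and
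$$\log P(\lambda q)\le\sum_bq_bm_bm'_b+o(N).$$
With (14) and (15), this gives $(1-s)\delta\theta_*^2\liminf N^{-1}\log P(\lambda q)\le C\sqrt\varepsilon$, which is false for small $\varepsilon$. ∎

## 10. Nishimori law

Assume (T) and take the same measure on all bonds. By Sec. 8.2, the P phase of $I(z)$ ends at a single threshold in $|z|$. So, if the two branches of (1) meet at some $0<\beta<\infty$, then
$$|E\tanh\beta J|=E\tanh^2\beta J .$$
When $J=1$ with probability $p>1/2$ and $J=-1$ otherwise, this is the Nishimori line $\tanh\beta=2p-1$, as found in [1].

Section 10 of [1] also deduces from the mapping that $\varphi_I=0$ in the P phase. For graphs of bounded degree, this conclusion forces (T). Indeed, suppose $\varphi_I(z)=0$ for one constant $z>0$. Take a maximal family of bond-disjoint cycles of length at most $2R+1$, and let $n$ be its size. By (2), $P(z)\ge(1+z^{2R+1})^n$, so $n=o(N)$. A ball $B_R(i)$ that is not a tree contains a cycle of length at most $2R+1$, and this cycle meets the family. Hence there are only $o(N)$ such balls.

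Conversely, (T) and bounded degree give $\varphi_I(z)=0$ for small $z$, by Theorem 2.

## 11. Conclusions

Exponential decay of path overlaps does not make the mapping exact, since a positive density of frustrated squares can remove the predicted transition altogether. On locally tree-like graphs at zero field, the mapping is exact for the P phase defined in Sec. 2 and for its two-point functions. Under the hypotheses of Theorem 3, the SG branch is also visible in the free energy.

On the F/AF branch we have proved only that the order parameter or a susceptibility leaves its paramagnetic regime. If the signs of the $a_b$ are frustrated, $\chi_1$ is a staggered susceptibility of the local limit, and its divergence need not appear in the free energy even without disorder [8, Corollary 3.3]. When $a_b\ge0$ we expect $\varphi$ to be singular on this branch as well, but we have not proved it.

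## References

[1] M. Ostilli, Ising spin glass models versus Ising models: an effective mapping at high temperature III, arXiv:0706.1949.

[2] M. Ostilli, parts I and II of the same series, arXiv:cond-mat/0607498 and cond-mat/0607518.

[3] L. Viana and A. J. Bray, Phase diagrams for dilute spin glasses, J. Phys. C 18 (1985) 3037.

[4] J. T. Chayes, L. Chayes, J. P. Sethna and D. J. Thouless, Commun. Math. Phys. 106 (1986) 41; J. M. Carlson, J. T. Chayes, L. Chayes, J. P. Sethna and D. J. Thouless, J. Stat. Phys. 61 (1990) 987.

[5] F. Guerra and F. L. Toninelli, The high temperature region of the Viana–Bray diluted spin glass model, arXiv:cond-mat/0302401.

[6] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Charting the replica symmetric phase, arXiv:1704.01043.

[7] A. Dembo and A. Montanari, Ising models on locally tree-like graphs, Ann. Appl. Probab. 20 (2010) 565.

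[8] A. Montanari and M. Ren, Free energy of Ising models under a spectral condition, arXiv:2608.06500.

[9] V. Bapst and A. Coja-Oghlan, Harnessing the Bethe free energy, arXiv:1504.03975.

[10] A. Gerschenfeld and A. Montanari, Reconstruction for models on random graphs, arXiv:0704.3293.

[11] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10 (2000) 410.

[12] R. Pemantle and Y. Peres, The critical Ising model on trees, concave recursions and nonlinear capacity, arXiv:math/0503137.

[13] E. Abbe and E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, arXiv:1806.03227.

[14] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385.

[15] S. Janson and E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue, Ann. Probab. 32 (2004) 2630.

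[16] M. E. Fisher, Transformations of Ising models, Phys. Rev. 113 (1959) 969.

[17] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963) 251.

[18] R. Lyons, The Ising model and percolation on trees and tree-like graphs, Commun. Math. Phys. 125 (1989) 337.
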